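\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Hess}{Hess}

\title{A Short Proof of Generic Fold Speciation in Diffusion Models\\
on Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generative diffusion model, speciation takes place when a critical point
of the noised density degenerates and new modes appear. Marta and Causin showed
that, for generic mixtures of heat kernels on a compact Riemannian
$n$-manifold, every such event has a one-dimensional critical kernel and an
$A_2$ fold normal form. We give a short proof of this theorem. A bifurcation
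which is not a nondegenerate fold solves one of two systems of $2n+1$ equations
in $2n$ unknowns, both linear in the mixture weights. An elementary rank
argument shows that for almost every mixture these systems have no solution.
No stratifications, subanalytic sets or versal unfoldings are needed. The proof
also gives more: the good parameters have full measure for every smooth metric,
analytic or not, and $2n+1$ components suffice in place of
$\binom{n+3}{3}+n+1$.
\end{abstract}

\section{Introduction}

A diffusion model produces samples by running a noising process backward in
time. Along the way the trajectories separate into groups, each bound for one
class of the data. This phenomenon, called \emph{speciation}, was first
described as a spontaneous breaking of symmetry, whose local model is the
pitchfork bifurcation~\cite{Raya,Biroli}.

\medskip\noindent
When the data lie on a compact Riemannian manifold, the natural noising process
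is Brownian motion and the density follows the heat flow~\cite{DeBortoli}. In
this setting Marta and Causin~\cite{MC} proved that the typical event is a fold.
For a generic mixture of sufficiently many heat kernels, each degenerate
critical point has a one-dimensional Hessian kernel, and a single pair of
critical points is created or destroyed there. Their generic set is nonempty
and open for smooth metrics, and has full measure for real-analytic ones.

\medskip\noindent\textbf{Original contributions}

The proof in~\cite[Appendix~B]{MC} first arranges for the jets of the
components to span the whole jet space at every point and time. This takes a
covering argument for smooth metrics and the dimension theory of subanalytic
sets for analytic ones. Parametric transversality is then applied to the corank
stratification of $2$-jets, and once more to a stratum of $3$-jets. The normal
form comes from the Thom--Mather theory of versal unfoldings. We replace these
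steps as follows.

\begin{itemize}
\item \textbf{Two linear systems in place of stratified jet spaces.}
We treat the kernel direction as an unknown. Each way of failing to be a fold
then becomes a system of $2n+1$ equations, linear in the density. Corank one
needs no separate count: a linear form that vanishes only at the origin lives
on a space of dimension at most one.

\item \textbf{One rank argument in place of uniform spanning.}
We never require the components to span anything. Where their rank is $r$, the
weights supply $r$ independent equations, and the centers and scales supply the
remaining $2n+1-r$. Smooth and analytic metrics are treated together.

\item \textbf{A direct computation of the normal form.}
After the critical values are matched with those of the model, the change of
coordinates is obtained by solving one cubic equation.
\end{itemize}

The closest earlier work is~\cite{MC}. From it we keep the fold coefficients
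$A$ and $B$, the use of unnormalized weights, and the spectral expansion with
which Lemma~\ref{lem:flat} starts. Several other ideas have a history.
Adjoining a kernel vector to the unknowns is standard in the computation of
turning points~\cite{MooreSpence}. The passage from elliptic to parabolic
unique continuation goes back to It\^o and Yamabe~\cite{ItoYamabe}.
Lemma~\ref{lem:rank} is a smooth, weighted relative of the dimension counts for
analytic families of Sontag~\cite{Sontag} and Amir et al.~\cite{Amir}, and it
uses the familiar device of a nonzero derivative of least order (see,
e.g.,~\cite{Mityagin}). The normal form of a nondegenerate fold is
classical~\cite{Cerf}. Our derivation matches critical values as in~\cite{CFU}
and ends with a substitution of Tougeron's type~\cite{Tougeron}.

In Euclidean space, Damon~\cite{Damon} classified the generic transitions among
all solutions of the heat equation. Two later papers of Causin and Marta, also
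Euclidean, obtain a one-dimensional kernel under a transversality
assumption~\cite{CM1} and for two strictly log-concave components~\cite{CM2}.
None of these three works is used here.

\medskip\noindent
Section~\ref{sec:noising} sets up the notation, and Section~\ref{sec:theory}
states the results and compares them with those of~\cite{MC}. Complete proofs
are in Appendix~\ref{app}, which opens with the classical facts they rely on.

\section{The noising process}
\label{sec:noising}

\paragraph{Preliminaries}
As in~\cite{MC}, $(M,g)$ is a smooth, compact, connected Riemannian manifold
without boundary, of dimension $n\ge1$, and $\Delta$ is its Laplace--Beltrami
operator. The noised density solves $\partial_tu_t=\frac12\Delta u_t$. The
reverse process is driven by the score $\nabla\log u_t$, whose zeros are the
critical points of $u_t$.

\paragraph{Heat kernel and spectral expansion}
Let $\{\phi_k\}$ be a real orthonormal basis of $L^2(M)$ with
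$-\Delta\phi_k=\lambda_k\phi_k$. The heat kernel of $\frac12\Delta$ is
\begin{equation}\label{eq:heat}
p_s(x,y)=\sum_k e^{-\lambda_ks/2}\phi_k(x)\phi_k(y),\qquad s>0 .
\end{equation}
By elliptic estimates and Weyl's law,
$\sum_ke^{-\lambda_ks/2}\|\phi_k\|_{C^r}^2<\infty$ for all $r$ and all $s>0$,
so \eqref{eq:heat} may be differentiated term by term. The span of the $\phi_k$
is dense in every $C^r(M)$. These facts are standard; see, e.g.,~\cite{Taylor}.

\paragraph{Mixtures}
A mixture of $K$ heat kernels with weights $w_i$, scales $\tau_i$ and centers
$y_i$ evolves as
\begin{equation}\label{eq:mixture}
u_t(x)=\sum_{i=1}^K w_i\,p_{\tau_i+t}(x,y_i),\qquad
\theta=(w,\tau,y)\in\Theta:=\Delta^\circ_{K-1}\times(0,\infty)^K\times M^K,
\end{equation}
where $\Delta^\circ_{K-1}$ is the open probability simplex. This function is
smooth for $t>-\min_i\tau_i$, so the time $t=0$ needs no special treatment.
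Null sets are understood with respect to Lebesgue measure in charts.

\section{Generic speciation}
\label{sec:theory}

\subsection{An illustrative example: the circle}

On the circle, a degenerate critical point solves $u_t'=u_t''=0$. These are two
equations in the two unknowns $(x,t)$, and one expects isolated solutions.
Since $\partial_tu_t'=\frac12u_t'''$, a solution is a nondegenerate fold unless
$u_t'''=0$ as well. So we have to exclude three equations in two unknowns, each
linear in the weights. In dimension $n$ the kernel direction adds $n-1$
unknowns, and there is again exactly one equation too many.

\subsection{Degenerate critical points and fold conditions}

A \emph{bifurcation} is a pair $(x^*,t^*)\in M\times[0,\infty)$ such that
$\nabla u_{t^*}(x^*)=0$ and $H=\Hess u_{t^*}(x^*)$ is singular. For
$v\in\ker H$ put
\begin{equation}\label{eq:AB}
A(v)=\nabla^3u_{t^*}(x^*)(v,v,v),\qquad
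B(v)=\partial_t\partial_vu_t(x^*)\big|_{t=t^*}
    =\tfrac12\,\partial_v\Delta u_{t^*}(x^*).
\end{equation}
Because the gradient and $Hv$ vanish, $A(v)$ is the third derivative of
$u_{t^*}$ along any curve through $x^*$ with velocity $v$. Hence $H$, $A$ and
$B$ can be computed with ordinary partial derivatives in any chart.

\begin{definition}
A bifurcation is \emph{regular} if $A(v)\ne0$ and $B(v)\neq0$ for every nonzero
$v\in\ker H$. For $0<T\le\infty$, let $G_T\subseteq\Theta$ be the set of
parameters for which all bifurcations with $t^*\le T$ are regular.
\end{definition}

\subsection{Speciation for mixtures of heat kernels}

The first result says that almost every mixture has only regular bifurcations.

\begin{proposition}[Genericity and corank one]\label{prop:generic}
Let $g$ be smooth and $K\ge2n+1$. Then $G_\infty$ has full measure in $\Theta$,
and for every $T<\infty$ the set $G_T$ is open, dense and of full measure. At a
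regular bifurcation, $\dim\ker\Hess u_{t^*}(x^*)=1$.
\end{proposition}

\noindent The second describes the density near each of them.

\begin{proposition}[$A_2$ normal form]\label{prop:normal}
Let $\theta\in G_T$, $0<T\le\infty$, and let $(x^*,t^*)$ be a bifurcation with
$t^*\le T$. There are local coordinates $x_1,\dots,x_n$ depending smoothly on
$t$ and vanishing at $(x^*,t^*)$, an increasing local diffeomorphism
$t\mapsto\tilde t$ fixing $t^*$, a smooth function $c$ and signs
$\varepsilon_j=\pm1$ such that, near $(x^*,t^*)$,
\begin{equation}\label{eq:normal}
u_t=c(t)+x_1^3+\varepsilon_1(\tilde t-t^*)\,x_1
    +\varepsilon_2x_2^2+\dots+\varepsilon_nx_n^2 .
\end{equation}
Here $\varepsilon_2,\dots,\varepsilon_n$ are the signs of the nonzero
eigenvalues of $H$. Each compact time interval in $[0,T]$ contains only
finitely many bifurcations.
\end{proposition}

\begin{remark}[Comparison with~\cite{MC}]
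For analytic $g$, full measure is obtained in~\cite{MC} under the conditions
$K\ge\binom{n+2}{2}+n+1$ (corank one) and $K\ge\binom{n+3}{3}+n+1$ (normal
form). Both bounds exceed $2n+1$. For smooth $g$, the result of~\cite{MC} is a
nonempty open set of parameters for sufficiently large $K$. That set is defined
in~\cite[Appendix~B]{MC} for a fixed time interval $[0,T]$, and our openness
statement likewise concerns an arbitrary finite horizon. Our full-measure
statement holds for all $t\ge0$ at once. Thus
Propositions~\ref{prop:generic} and~\ref{prop:normal} contain both the smooth
and the analytic statements of~\cite{MC}.
\end{remark}

\begin{remark}[Linear growth of $K$ is necessary]
Take the round $\R P^n$ and $K\le n-2$, and let $W\subset\R^{n+1}$ be a
$K$-dimensional subspace containing the lines $y_i$. The group $O(W^\perp)$
fixes the centers, so it preserves $u_t$. It acts transitively on the
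projective subspace $P(W^\perp)$, and its element $-\mathrm{Id}$ fixes
$P(W^\perp)$ pointwise and reverses the normal vectors. Hence $P(W^\perp)$
consists of critical points, of corank at least $n-K\ge2$, whatever the
parameters. We do not claim that $2n+1$ is the exact threshold.
\end{remark}

\section{Conclusion}

The genericity of folds for heat-kernel mixtures comes down to $2n+1$ equations
in $2n$ unknowns. The only property of the kernel needed to justify this count
is that its spatial derivatives vanish to finite order as functions of the
scale and the center. Our argument varies weights, scales and centers together.
It does not cover mixtures with prescribed weights, such as empirical
distributions, and it leaves open the least admissible value of $K$.

\appendix

\section{Proofs of the results of Section~\ref{sec:theory}}
\label{app}

\subsection{Classical preliminaries}

A smooth function is \emph{flat} at a point if it vanishes there together with
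all its derivatives. Besides \eqref{eq:heat}, Taylor's formula and the implicit
function theorem, we use four classical facts. The first two serve for
Proposition~\ref{prop:generic}, the last two for Proposition~\ref{prop:normal}.

\begin{enumerate}
\item[(F1)] A smooth map from a (second countable) manifold into a manifold of
larger dimension has null image.

\item[(F2)] An eigenfunction of $\Delta$ on $M$ that is not identically zero is
nowhere flat~\cite{Aronszajn}. For analytic $g$ the eigenfunctions are
analytic, and this is just the identity theorem.

\item[(F3)] \emph{Morse lemma with parameters}~\cite[Appendix~C.6]{Hormander}.
Let $u(\eta,b)$ be smooth, with $\partial_\eta u=0$ and $\partial_\eta^2u$
invertible at the origin, and let $\eta_*(b)$ be the local solution of
$\partial_\eta u=0$. Then $u=u(\eta_*(b),b)+\sum_j\pm x_j^2$ in suitable local
coordinates $x_j$ on $\eta$-space, which depend smoothly on $b$. The signs are
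those of the eigenvalues of $\partial_\eta^2u(0,0)$.

\item[(F4)] A smooth even function of $\xi$ near $0\in\R$ equals $c(\xi^2)$ for
some $c$ smooth near $0$~\cite{Whitney}.
\end{enumerate}

\subsection{Derivatives of the heat kernel are nowhere flat}

\begin{lemma}\label{lem:flat}
Fix $x\in M$ and a chart around it, and let
$L\varphi=\sum_{|\alpha|\le3}c_\alpha\partial^\alpha\varphi(x)$ with the
$c_\alpha$ not all zero. Then $h(s,y)=L\,p_s(\cdot,y)$ is nowhere flat on
$(0,\infty)\times M$.
\end{lemma}

\begin{proof}
Grouping equal eigenvalues in \eqref{eq:heat} gives
\[
h(s,y)=\sum_\lambda e^{-\lambda s/2}\psi_\lambda(y),\qquad
\psi_\lambda=\sum_{\lambda_k=\lambda}(L\phi_k)\,\phi_k .
\]
Since $L\ne0$ and the $\phi_k$ span a dense subspace of $C^3(M)$, some
$\psi_\lambda$ is not identically zero. Let $\lambda$ be the least such
eigenvalue. Given $y_0$, (F2) provides a multi-index $\beta$ with
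$\partial^\beta\psi_\lambda(y_0)\ne0$. The series for $\partial_y^\beta h(s,y_0)$
defines a holomorphic function on $\operatorname{Re}s>0$. This function is not
identically zero, because
$e^{\lambda s/2}\partial_y^\beta h(s,y_0)\to\partial^\beta\psi_\lambda(y_0)$ as
$s\to+\infty$. So for each $s_0>0$ there is $j\ge0$ with
$\partial_s^j\partial_y^\beta h(s_0,y_0)\neq0$.
\end{proof}

\subsection{The rank argument}

\begin{lemma}\label{lem:rank}
Let $Z$ and $Q$ be manifolds, let $\dim Z<m\le K$, and let
$f\colon Z\times Q\to\R^m$ be smooth. Suppose that $q\mapsto\ell\cdot f(z,q)$
is nowhere flat for every $z\in Z$ and every nonzero $\ell\in\R^m$. Then, for
almost every $(w,q_1,\dots,q_K)\in\R^K\times Q^K$, the system
\[
E:=\sum_{i=1}^Kw_i\,f(z,q_i)=0
\]
has no solution $z\in Z$.
\end{lemma}

\begin{proof}
Countably many products of charts cover $Q^K$, so we may work in one of them.
Call a point of $Z\times\R^K\times Q^K$ a \emph{simple zero} of an $m$-tuple of
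smooth functions if they all vanish there and have independent differentials.
The simple zeros of a fixed tuple form a submanifold of codimension
$m>\dim Z$, whose projection to $\R^K\times Q^K$ is null by (F1). It is
therefore enough to find countably many tuples such that each solution of $E=0$
is a simple zero of one of them.

Fix a solution, and let $r$ be the rank, at that point, of the $m\times K$
matrix with columns $f(z,q_i)$. Permute rows and columns so that the leading
$r\times r$ block $C$ is invertible. For $r<i\le m$, let
$D_i(z,q_1,\dots,q_r,q_i)$ be the minor formed by rows $1,\dots,r+1$ and
columns $1,\dots,r,i$. It vanishes at our point. By expansion along the last
column, as a function of $q_i$ alone it equals $\ell\cdot f(z,q_i)$ with
$\ell_{r+1}=\det C\ne0$ (we set $\det C=1$ if $r=0$). So it is not flat in
$q_i$. Taking a nonzero derivative of least order, we find a multi-index
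$\alpha_i$ and a coordinate $\sigma_i$ of $q_i$ such that
$\widehat D_i:=\partial_{q_i}^{\alpha_i}D_i$ vanishes at our point while
$\partial_{\sigma_i}\widehat D_i$ does not.

The $m$ functions
\[
E_1,\dots,E_r,\ \widehat D_{r+1},\dots,\widehat D_m
\]
all vanish at our point. The function $\widehat D_i$ depends neither on $w$ nor
on $q_j$ for $j>r$, $j\ne i$. Hence their Jacobian with respect to
$w_1,\dots,w_r,\sigma_{r+1},\dots,\sigma_m$ is the invertible matrix
\[
\begin{pmatrix}
C&*\\[2pt]
0&\operatorname{diag}(\partial_{\sigma_i}\widehat D_i)
\end{pmatrix}.
\]
The tuple is determined by $r$, the two permutations and the multi-indices
$\alpha_i$, so only countably many tuples occur.
\end{proof}

\subsection{Generic bifurcations are regular}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
\emph{Step 1 (the two systems).}
Fix a chart $U$ of $M$ and a number $a>0$, and set
\[
Z=U\times\mathbb S^{n-1}\times(-a,\infty),\qquad Q=(a,\infty)\times M,\qquad
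m=2n+1 ,
\]
so that $\dim Z=2n<m\le K$. Write $\partial_v=\sum_jv_j\partial_j$, and let
$P_v$ stand either for $\partial_v^3$ or for $\frac12\partial_v\Delta$. For
$z=(x,v,t)\in Z$ and $q=(\tau,y)\in Q$, define
\[
J_{x,v}\varphi=\bigl((\partial_j\varphi)_{j\le n},\
(\partial_j\partial_v\varphi)_{j\le n},\ P_v\varphi\bigr)(x)\in\R^m,\qquad
f(z,q)=J_{x,v}\,p_{\tau+t}(\cdot,y).
\]
If all $\tau_i>a$, then $\sum_iw_if(z,q_i)=J_{x,v}u_t$. By \eqref{eq:AB}, a
bifurcation in $U$ that is not regular gives a zero of this sum, for one of the
two choices of $P_v$.

\emph{Step 2 (full measure).}
Let $\ell=(\ell',\ell'',\ell''')\in\R^n\times\R^n\times\R$ be nonzero. Replace
each $\partial_j$ by a variable $\omega_j$ in the highest-order part of
$\ell\cdot J_{x,v}$. If $\ell'''\ne0$, we get $\ell'''(v\cdot\omega)^3$ or
$\frac12\ell'''(v\cdot\omega)\,g^{jk}(x)\omega_j\omega_k$. If $\ell'''=0$ and
$\ell''\ne0$, we get $(\ell''\cdot\omega)(v\cdot\omega)$. Otherwise we get
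$\ell'\cdot\omega$. None of these polynomials is zero, so Lemma~\ref{lem:flat}
applies to $L=\ell\cdot J_{x,v}$, and $f$ satisfies the hypothesis of
Lemma~\ref{lem:rank}.

Apply that lemma to both choices of $P_v$, to each chart of a finite atlas, and
to $a=1,\frac12,\frac13,\dots$ We find that the parameters
$(w,\tau,y)\in(0,\infty)^K\times(0,\infty)^K\times M^K$ with a non-regular
bifurcation form a null set. This set is invariant under rescaling of $w$, so
in the coordinates $(\sum_iw_i,\theta)$ it is
$(0,\infty)\times(\Theta\setminus G_\infty)$. By Fubini's theorem,
$\Theta\setminus G_\infty$ is null. Every $G_T\supseteq G_\infty$ is therefore
of full measure, and hence dense.

\emph{Step 3 (openness).}
Let $T<\infty$ and let $SM$ be the unit tangent bundle. The equations
\[
\nabla u_t(x)=0,\qquad \Hess u_t(x)\,v=0,\qquad
\nabla^3u_t(x)(v,v,v)\cdot\partial_v\Delta u_t(x)=0
\]
define a closed subset of $\Theta\times SM\times[0,T]$. Its projection to
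$\Theta$ is $\Theta\setminus G_T$, which is closed because $SM\times[0,T]$ is
compact.

\emph{Step 4 (corank one).}
At a regular bifurcation the linear map $B\colon\ker H\to\R$ is injective and
$\ker H\neq0$. Thus $\dim\ker H=1$.
\end{proof}

\subsection{A regular bifurcation is an $A_2$ fold}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Move $(x^*,t^*)$ to the origin and write $u(x,t)$ for the density. In this
proof, subscripts $\xi,\eta,t,\zeta,\mu$ denote partial derivatives, and all
statements are local.

\emph{Step 1 (reduction to one variable).}
Choose coordinates $(\xi,\eta)\in\R\times\R^{n-1}$ such that $v=\partial_\xi$
spans $\ker H$. At the origin, $u_{\xi\xi}=0$, $u_{\xi\eta}=0$, and
$u_{\eta\eta}$ is invertible. By (F3) with parameters $(\xi,t)$,
\[
u=F(\xi,t)+\varepsilon_2x_2^2+\dots+\varepsilon_nx_n^2,\qquad
F(\xi,t)=u(\xi,\eta_*(\xi,t),t),
\]
and the signs are as stated by Sylvester's law of inertia. We have
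$F_\xi=u_\xi(\xi,\eta_*,t)$, and
$\partial_\xi\eta_*=-u_{\eta\eta}^{-1}u_{\eta\xi}=0$ at the origin. The chain
rule then gives, at the origin,
\[
F_\xi=F_{\xi\xi}=0,\qquad F_{\xi\xi\xi}=A(v)\ne0,\qquad F_{\xi t}=B(v)\ne0 .
\]
After reversing $\xi$ and then $t$ if necessary, we may assume that
$F_{\xi\xi\xi}>0>F_{\xi t}$ there.

\emph{Step 2 (matching critical points and critical values).}
By the implicit function theorem, $\{F_\xi=0\}$ is a graph $t=\gamma(\xi)$ with
$\gamma(0)=\gamma'(0)=0$ and
$\gamma''(0)=-F_{\xi\xi\xi}(0,0)/F_{\xi t}(0,0)>0$. Take
$\xi\sqrt{\gamma(\xi)/\xi^2}$ as the new coordinate $\xi$. The critical set
becomes the parabola $t=\xi^2$, and still $F_{\xi t}(0,0)<0$. The critical
value $V(\xi)=F(\xi,\xi^2)$ satisfies
\[
V'(\xi)=2\xi F_t(\xi,\xi^2)=2F_t(0,0)\,\xi+2F_{\xi t}(0,0)\,\xi^2+O(\xi^3).
\]
So the odd part of $V$ is $\xi^3$ times a negative smooth even function. By
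(F4),
\[
V(\xi)=c(\xi^2)-2\xi^3\,b(\xi^2)^3
\]
with $c$ and $b$ smooth and $b>0$. Introduce the coordinates $\zeta=\xi\,b(t)$
and $\mu=t\,b(t)^2$, and put
\[
N(\zeta,\mu)=\zeta^3-3\mu\zeta,\qquad R(\zeta,\mu)=F-c(t)-N .
\]
The parabola is now $\mu=\zeta^2$. On it, both $F-c(t)$ and $N$ equal
$-2\zeta^3$ and have zero $\zeta$-derivative. Hence $R=R_\zeta=0$ on the
parabola.

\emph{Step 3 (removing the remainder).}
Differentiating $R(\zeta,\zeta^2)=0$ gives $2\zeta R_\mu(\zeta,\zeta^2)=0$, so
by continuity $R_\mu$ also vanishes on the whole parabola. Put
$\delta=\zeta^2-\mu$. Taylor's formula in $\mu$ about $\mu=\zeta^2$ yields
$R=\delta^2\rho$ with $\rho(\zeta,\mu)$ smooth. For any $\kappa$ we have the
identity
\[
N(\zeta+\delta\kappa,\mu)
=N(\zeta,\mu)+\delta^2\,(3\kappa+3\zeta\kappa^2+\delta\kappa^3).
\]
At $\zeta=\mu=0$ the equation $3\kappa+3\zeta\kappa^2+\delta\kappa^3=\rho$
reduces to $3\kappa=\rho(0,0)$. By the implicit function theorem it has a
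smooth local solution $\kappa(\zeta,\mu)$. The function
$x_1=\zeta+\delta\kappa$ satisfies $x_1=0$ and $\partial_\zeta x_1=1$ at the
origin, so it can replace $\zeta$ as a coordinate, and
\[
F=c(t)+N(x_1,\mu)=c(t)+x_1^3-3\mu\,x_1 .
\]
As a function of the original time, $\mu$ is smooth and has a simple zero at
$t^*$. Thus $-3\mu=\varepsilon_1(\tilde t-t^*)$ for a sign $\varepsilon_1$ and
an increasing local diffeomorphism $t\mapsto\tilde t$. This proves
\eqref{eq:normal}.

The only degenerate critical point of \eqref{eq:normal} is $x=0$,
$\tilde t=t^*$. So the bifurcations with $t^*\le T$ are isolated. They also
form a closed set, and $M$ is compact, so each compact time interval in $[0,T]$
contains finitely many of them.
\end{proof}

\end{document}
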